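# OSNR Optimization in Optical Networks: A Short Convergence Proof via Tail Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of Pavel's convergence theorem for distributed control of the optical signal-to-noise ratio (OSNR). The hypotheses are the original ones: the nonnegative system matrix has spectral radius $\rho<1$, the step size lies in $(0,2/(1+\rho))$, and delays and update intervals are bounded. We track the largest error of each channel over the remainder of a finite run. These tail maxima satisfy a first-order inequality with no delay, from which geometric convergence follows without Perron–Frobenius theory or a lemma on delayed recursions. Whenever the weighted norm of the original statement is defined, the original estimate is recovered with the same constant and exponent. A component-wise estimate is also obtained, which holds whether or not the matrix is irreducible.

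**Index Terms**—Optical networks, power control, asynchronous iterations, geometric convergence.

## I. INTRODUCTION

CHANNELS that share amplified optical links affect one another's OSNR. In a large network, each transmitter must therefore adjust its power on its own schedule, using measurements that may be out of date. Pavel [1] modeled this coupling and proposed a distributed update, related to the wireless algorithms of [2], [3]. The main result, [1, Theorem 3], is that the asynchronous update converges to the minimum-power solution at an explicit geometric rate.

The underlying mathematics goes back to Chazan and Miranker [4], who treated asynchronous linear iterations, including this range of step sizes. Baudet [5] used component-wise matrix bounds and obtained rates, and the general theory is developed in [6]. The proof in [1] follows Mitra [3]. It builds a norm from a Perron eigenvector, shows that the largest error over a window of the past cannot increase, and then shows that this error contracts over each period.

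The shortest route that we know, and the closest to ours, is that of Feyzmahdavian and Johansson [7], [8]; see also [9]. For the present problem it has three steps. First, one finds a weighted maximum norm in which the update contracts, using a Perron vector or a resolvent [10], [11]. Second, one traces each component to its latest update, which gives a delayed scalar inequality. Third, one solves that inequality by a separate induction over time against a proposed decay profile, as in [8, Lemma 3.1].

We keep the second step and change the quantity to which it is applied. We fix the final time and maximize each channel's error over the *remainder* of the run. These time windows are nested, and every value in one window was computed from values in the preceding one. The second step then gives $\mathbf z_{k+1}\le\mathbf M\mathbf z_k$, where $\mathbf M$ is a fixed nonnegative matrix. This inequality has no delay, so the third step disappears. It holds component-wise, so convergence does not need the first step either. The only additional work is a one-line bound on $\mathbf z_0$.

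The ingredients have precedents. Bounding a finite-horizon maximum in terms of itself is the small-gain argument [12], and a vector form of it is used for asynchronous optimization in [13]. Suprema over tails of trajectories are used for delay systems in [14], and Neumann series are used to analyze a different asynchronous linear solver in [15]. Our contribution is the resulting short proof of the theorem of [1], with its exact constants.

Sections II and III recall the model and its optimal solution. Sections IV and V state the synchronous and asynchronous results. Section VI gives an example with equality, and Section VII concludes. The convergence proof is in the Appendix.

## II. NETWORK OSNR MODEL

Consider $m$ channels with input powers $u_i$ and input noise powers $n_{0,i}\ge0$. The model of [1] is

$$OSNR_i=\frac{u_i}{n_{0,i}+\sum_j\Gamma_{i,j}u_j},\qquad i=1,\dots,m. \tag{1}$$

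We use only one property of the system matrix $\Gamma$.

(A.i.1) All entries of $\Gamma$ are nonnegative.

Inequalities, absolute values and maxima of vectors are taken component-wise. For a vector $\mathbf v>0$ we write $\|\mathbf x\|_v=\max_i|x_i|/v_i$.

## III. NETWORK OSNR OPTIMIZATION: THE OPTIMAL SOLUTION

Given targets $\hat\gamma_i>0$, let $\hat\Gamma_{i,j}=\hat\gamma_i\Gamma_{i,j}$ and $\hat n_{0,i}=\hat\gamma_in_{0,i}$. Meeting the targets with least total power is the problem

$$\min\sum_iu_i\quad\text{subject to}\quad\mathbf u\ge\hat\Gamma\mathbf u+\hat{\mathbf n}_0,\quad\mathbf u\ge0. \tag{2}$$

We need one standard consequence of the Jordan form [16]. If a square matrix $\mathbf B$ has spectral radius $\rho(\mathbf B)<r$, then the entries of $\mathbf B^k$ are $O(r^k)$. In particular, letting $k\to\infty$ in $(I-\mathbf B)\sum_{j<k}\mathbf B^j=I-\mathbf B^k$ gives

$$(I-\mathbf B)^{-1}=\sum_{j\ge0}\mathbf B^j\ge0\qquad\text{if }\mathbf B\ge0\text{ and }\rho(\mathbf B)<1. \tag{3}$$

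Suppose that $\rho:=\rho(\hat\Gamma)<1$. By (3), the vector $\mathbf u^*=(I-\hat\Gamma)^{-1}\hat{\mathbf n}_0$ is nonnegative, and it satisfies

$$\mathbf u^*=\hat\Gamma\mathbf u^*+\hat{\mathbf n}_0. \tag{4}$$

Multiplying $(I-\hat\Gamma)\mathbf u\ge\hat{\mathbf n}_0$ by $(I-\hat\Gamma)^{-1}\ge0$ shows that every feasible $\mathbf u$ satisfies $\mathbf u\ge\mathbf u^*$. Hence $\mathbf u^*$ is the unique solution of (2).

## IV. ITERATIVE ALGORITHM: SYNCHRONOUS CASE

The algorithm of [1] replaces $u_i$ by $(1-\mu)u_i+\mu\hat\gamma_iu_i/OSNR_i$, with a step size $\mu>0$. By (1), simultaneous updates take the form

$$\mathbf u(n+1)=(1-\mu)\mathbf u(n)+\mu\big(\hat\Gamma\mathbf u(n)+\hat{\mathbf n}_0\big). \tag{5}$$

Throughout, let

$$\mathbf e(n)=\mathbf u(n)-\mathbf u^*,\qquad \mathbf M=|1-\mu|I+\mu\hat\Gamma,\qquad\alpha=|1-\mu|+\mu\rho.$$

The convergence condition is

$$\rho<1\qquad\text{and}\qquad0<\mu<\frac2{1+\rho}. \tag{6}$$

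It implies $\alpha<1$, since $\alpha=1-\mu(1-\rho)$ for $\mu\le1$ and $\alpha=\mu(1+\rho)-1$ for $\mu>1$.

*Theorem 1 (cf. [1, Theorem 2]):* Under (A.i.1) and (6), iteration (5) converges geometrically to $\mathbf u^*$ from every initial vector. For every $\mathbf v>0$ with $\hat\Gamma\mathbf v\le\rho\mathbf v$, it satisfies $\|\mathbf e(n)\|_v\le\alpha^n\|\mathbf e(0)\|_v$.

*Proof:* This is the case $\tau_0=0$, $\pi=1$ of Theorem 2 below. ∎

## V. ITERATIVE ALGORITHM: ASYNCHRONOUS CASE

Let $\mathcal A(n)$ be the set of channels that update at time $n\ge0$. For $i\in\mathcal A(n)$,

$$u_i(n+1)=(1-\mu)u_i(n)+\mu\Big(\sum_j\hat\Gamma_{i,j}\,u_j\big(n-\tau_{i,j}(n)\big)+\hat n_{0,i}\Big), \tag{7}$$

and otherwise $u_i(n+1)=u_i(n)$. As in [1], we assume that there are integers $\tau_0\ge0$ and $\pi\ge1$ with the following properties.

(A.ii.1) The delays are integers satisfying $0\le\tau_{i,j}(n)\le\tau_0$.

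(A.ii.2) Any $\pi$ consecutive nonnegative times include an update of each channel.

The initial vectors $\mathbf u(-\tau_0),\dots,\mathbf u(0)$ are arbitrary. Put

$$T=\tau_0+\pi,\qquad\mathbf h=\max_{-\tau_0\le s\le0}|\mathbf e(s)|.$$

The error is measured in [1] by

$$\|\mathbf e_\tau(n)\|_{\tau,v,\infty}=\max_{n-\tau_0\le s\le n}\|\mathbf e(s)\|_v.$$

*Theorem 2 (cf. [1, Theorem 3]):* Assume (A.i.1), (A.ii.1), (A.ii.2) and (6). Then (7) converges geometrically to $\mathbf u^*$. More precisely, the following hold for all $n\ge0$, with $q=\lfloor n/T\rfloor$.

(i) The error satisfies

$$|\mathbf e(n)|\le\mathbf M^q(I-\mathbf M)^{-1}\mathbf h, \tag{8}$$

and the right-hand side is $O(r^q)$ for every $r\in(\alpha,1)$.

(ii) For every $\mathbf v>0$ with $\hat\Gamma\mathbf v\le\rho\mathbf v$,

$$\|\mathbf e_\tau(n)\|_{\tau,v,\infty}\le\alpha^q\,\|\mathbf e_\tau(0)\|_{\tau,v,\infty}. \tag{9}$$

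*Proof:* See the Appendix.

*Remark 1:* In [1] the norm is defined by a vector $\mathbf v>0$ with $\hat\Gamma\mathbf v=\rho\mathbf v$. For that vector, (9) is exactly the estimate of [1, Theorem 3]. The Perron–Frobenius theorem [16] says that such a vector exists when $\hat\Gamma$ is irreducible. This explains when the original norm is defined, but it is not used in our proof.

*Remark 2:* Part (i) also covers matrices with no such vector, and for these one cannot always take $r=\alpha$. For example, run (5) with

$$\hat\Gamma=\begin{bmatrix}1/2&1\\0&1/2\end{bmatrix},\qquad\mu=1,\qquad\mathbf e(0)=\begin{bmatrix}0\\1\end{bmatrix}.$$

Then $\alpha=1/2$ and $e_1(n)=2n\alpha^n$, so the error is not $O(\alpha^n)$ in any norm.

## VI. NUMERICAL EXAMPLE

The estimate (9) can be an equality at every time. Take

$$\hat\Gamma=\begin{bmatrix}0&1/2\\1/2&0\end{bmatrix},\qquad\mathbf v=\mathbf e(-1)=\mathbf e(0)=\begin{bmatrix}1\\1\end{bmatrix},$$

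with $\mu=1$, $\tau_0=1$ and $\pi=2$. Then $\alpha=1/2$ and $T=3$. For each $k\ge0$, let both channels be idle at time $3k$. Let them update at times $3k+1$ and $3k+2$, in both cases using the powers from time $3k+1$.

The first update of each period halves the error, and the second reproduces the same value. Both errors therefore equal $2^{-k}$ at times $3k-1$, $3k$ and $3k+1$. Hence $\|\mathbf e_\tau(n)\|_{\tau,v,\infty}=2^{-\lfloor n/3\rfloor}$ for all $n\ge0$.

## VII. CONCLUSION

We proved the synchronous and asynchronous convergence theorems of [1] under their original hypotheses. Maximizing the error over the remainder of a run turns the delayed iteration into a first-order matrix inequality. The proof uses one application of the triangle inequality and the decay of the powers of a matrix with spectral radius below one. It yields both the original weighted estimate and a component-wise estimate that needs no weights.

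## APPENDIX
## PROOF OF THEOREM 2

Fix $n\ge0$ and let $q=\lfloor n/T\rfloor$. Define the *tail maxima*

$$\mathbf z_k=\max_{kT-\tau_0\le s\le n}|\mathbf e(s)|,\qquad k=0,\dots,q.$$

Each is a component-wise maximum over a finite, nonempty set of times.

*Lemma 1:* Under the hypotheses of Theorem 2,

$$\mathbf z_0\le\max\{\mathbf h,\mathbf M\mathbf z_0\}\qquad\text{and}\qquad\mathbf z_{k+1}\le\mathbf M\mathbf z_k\quad(0\le k<q). \tag{10}$$

*Proof:* Let $0\le k\le q$ and $s\le n$. Suppose that channel $i$ updates at some time $t$ with $kT\le t<s$, and take the latest such $t$. Subtracting (4) from (7) gives

$$e_i(s)=e_i(t+1)=(1-\mu)e_i(t)+\mu\sum_j\hat\Gamma_{i,j}\,e_j\big(t-\tau_{i,j}(t)\big).$$

By (A.ii.1), every time index in the last expression lies in $[kT-\tau_0,n]$. The triangle inequality therefore gives

$$|e_i(s)|\le(\mathbf M\mathbf z_k)_i. \tag{11}$$

For $k=0$ and $-\tau_0\le s\le n$, either such a $t$ exists, or $e_i(s)$ equals an initial error and $|e_i(s)|\le h_i$. This proves the first inequality.

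For $k<q$, every $s$ in the window of $\mathbf z_{k+1}$ satisfies $s\ge(k+1)T-\tau_0=kT+\pi$. By (A.ii.2), such a $t$ then exists for every channel. Maximizing (11) over these $s$ proves the second inequality. ∎

*Proof of Theorem 2:* Since $qT\le n$, the window of $\mathbf z_q$ contains $[n-\tau_0,n]$. By (10) and $\mathbf M\ge0$,

$$|\mathbf e(s)|\le\mathbf z_q\le\mathbf M^q\mathbf z_0\qquad(n-\tau_0\le s\le n). \tag{12}$$

(i) The eigenvalues of $\mathbf M$ are $|1-\mu|+\mu\lambda$, where $\lambda$ runs over the eigenvalues of $\hat\Gamma$. Thus $\rho(\mathbf M)\le\alpha<1$, and $\mathbf M^q=O(r^q)$ for every $r\in(\alpha,1)$. From (10) we have $(I-\mathbf M)\mathbf z_0\le\mathbf h$, so $\mathbf z_0\le(I-\mathbf M)^{-1}\mathbf h$ by (3). Substituting in (12) gives (8), and hence geometric convergence.

(ii) We have $\mathbf M\mathbf v\le\alpha\mathbf v$. Let $c=\|\mathbf z_0\|_v$, so that $\mathbf z_0\le c\mathbf v$. The first inequality in (10) gives $c\le\max\{\|\mathbf h\|_v,\alpha c\}$. Since $\alpha<1$, it follows that $c\le\|\mathbf h\|_v$. Now (12) gives

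$$|\mathbf e(s)|\le c\,\mathbf M^q\mathbf v\le\alpha^q\|\mathbf h\|_v\,\mathbf v\qquad(n-\tau_0\le s\le n).$$

Because $\|\mathbf h\|_v=\|\mathbf e_\tau(0)\|_{\tau,v,\infty}$, this is (9). ∎

## REFERENCES

[1] L. Pavel, "OSNR optimization in optical networks: modeling and distributed algorithms via a central cost approach," *IEEE J. Select. Areas Commun.*, vol. 24, no. 4, 2006.

[2] G. J. Foschini and Z. Miljanic, "A simple distributed autonomous power control algorithm and its convergence," *IEEE Trans. Veh. Technol.*, vol. 42, pp. 641–646, 1993.

[3] D. Mitra, "An asynchronous distributed algorithm for power control in cellular radio systems," in *Proc. 4th WINLAB Workshop*, pp. 177–186, 1993.

[4] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, pp. 199–222, 1969.

[5] G. M. Baudet, "Asynchronous iterative methods for multiprocessors," *J. ACM*, vol. 25, pp. 226–244, 1978.

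[6] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.

[7] H. R. Feyzmahdavian and M. Johansson, "On the convergence rates of asynchronous iterations," in *Proc. IEEE Conf. Decision and Control*, 2014.

[8] H. R. Feyzmahdavian and M. Johansson, "Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees," *J. Mach. Learn. Res.*, vol. 24, no. 158, pp. 1–75, 2023.

[9] X. Wu, C. Liu, S. Magnússon, and M. Johansson, "Asynchronous distributed optimization with delay-free parameters," arXiv:2312.06508, 2023.

[10] H. R. Feyzmahdavian, M. Johansson, and T. Charalambous, "Contractive interference functions and rates of convergence of distributed power control laws," arXiv:1201.3740, 2012.

[11] E. Chow, A. Frommer, and D. B. Szyld, "Asynchronous Richardson iterations: theory and practice," arXiv:2009.02015, 2020.

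[12] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Part I," *IEEE Trans. Automat. Control*, vol. 11, pp. 228–238, 1966.

[13] Y. Tian, Y. Sun, and G. Scutari, "Achieving linear convergence in distributed asynchronous multi-agent optimization," arXiv:1803.10359, 2018.

[14] A. R. Teel, "Connections between Razumikhin-type theorems and the ISS nonlinear small gain theorem," *IEEE Trans. Automat. Control*, vol. 43, pp. 960–964, 1998.

[15] A. Ozdaglar, D. Shah, and C. L. Yu, "Asynchronous approximation of a single component of the solution to a linear system," arXiv:1411.2647, 2014.

[16] R. A. Horn and C. R. Johnson, *Matrix Analysis*. Cambridge University Press, 1985.
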